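\documentclass[11pt,letterpaper]{article}
\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\Rbb}{\mathbb{R}}
\newcommand{\Pbb}{\mathbb{P}}
\newcommand{\Qbb}{\mathbb{Q}}
\newcommand{\Ebb}{\mathbb{E}}
\newcommand{\eps}{\epsilon}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\He}{\mathrm{He}}
\newcommand{\cum}{\operatorname{cum}}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\newcommand{\one}{\mathbf{1}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\title{Sharp thresholds for distinguishing multidimensional\\ changes in velocity from diffusion}
\author{Claude}
\date{Autonomous unpublished manuscript}

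\begin{document}
\maketitle

\begin{abstract}
We determine how often a particle can change velocity before its noisy trajectory becomes indistinguishable from Brownian motion. A continuous piecewise-linear path in $\Rbb^d$ is observed at $n$ equally spaced times with independent Gaussian errors. Its velocity is a bounded function of a stationary, uniformly ergodic Markov jump process run at rate $\lambda_n\to\infty$, and its effective diffusivity is nondegenerate. We prove that the threshold is $\lambda_n\asymp n^{\alpha}$, where $\alpha$ takes one of three values. It is $1/2$ if the displacement has nonzero long-run skewness, $3/7$ if it has no skewness but has nonzero kurtosis or chirality, and $2/5$ otherwise. Below the threshold, a polynomial test tuned to the model separates the data from every noisy Brownian motion with drift. Above it, the total variation distance to a noisy Brownian motion tends to zero. For the first two exponents we also find the exact limit of this distance in the critical window. When the speed scale is unknown and the other features of the model are known, the number of velocity changes can be estimated with vanishing relative error if and only if $\lambda_n=o(n^\alpha)$. Penalized segmentation already fails at $n^{1/3}$. The proof rests on a dissipation inequality for the Hermite moments of the nonlinear filter.
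\end{abstract}

\section{Introduction}

Change-in-velocity methods describe a noisy trajectory by a continuous piecewise-linear path. Scalar procedures include those of \citet{cpop} and \citet{not}, and CPLASS \citep{cplass} was designed for the vector-valued tracks that arise in intracellular transport. \citet{source} proved that the penalized likelihood estimator underlying CPLASS recovers the number and locations of the changes as the number $n$ of observations grows. In their theorem the true path has a fixed number of well-separated segments.

In the motivating experiments, the changes are produced by a switching mechanism and may be numerous. \citet{cook} model them by a Markov process and ask how the frame rate affects what can be learned. They point out that when switching is fast relative to observation, the paths look Brownian. This raises a question that precedes any choice of algorithm. Up to what number of changes do the data still show that the particle moves in straight runs, and up to what number can the runs be counted?

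Segmentation suggests the answer $n^{1/3}$. If there are $\lambda$ changes in unit time, a typical run contains $n/\lambda$ observations and moves the particle by about $1/\lambda$. Its squared signal-to-noise ratio is therefore of order $n/\lambda^3$. We show that the true limit is polynomially larger. For bounded velocities driven by a uniformly ergodic jump process with nondegenerate diffusivity, it is $n^{1/2}$, $n^{3/7}$ or $n^{2/5}$, according to the first of three explicit obstructions to Brownian behavior that is present. The telegraph process has threshold $n^{3/7}$. So does isotropic run-and-tumble motion in every dimension except four, where the threshold is $n^{2/5}$.

The Brownian limit of the telegraph process goes back to \citet{kac}, and \citet{barrera} quantify it in Wasserstein distance using the coupling of \citet{kmt}. Pathwise comparisons cannot give the exponents $3/7$ and $2/5$. On a window of length $1/\lambda$, the limiting Brownian path is, with positive probability, at distance of order $1/\lambda$ from every path of bounded speed. Under any coupling, the sum of squared differences at the observation times is thus at least of order $n/\lambda^2$ when $\lambda\le n^{1/2}$.

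The closest statistical results that we know concern independent increments. \citet{duval} study inference for a compound Poisson process across time scales. \citet{carpentier} obtain sharp total variation bounds, governed by third and fourth cumulants, between discretely observed L\'evy processes and Brownian motion. In our problem the increments are dependent, both through the velocity and through the measurement error, and the effective time resolution is set by the noise. Inference within a switching model is treated by \citet{iacus} for exactly observed positions and by \citet{ceccarelli} for noisy ones. A recent preprint \citep{hidden} proves local asymptotic normality for hidden switching diffusions. Here we compare a switching model with its diffusion limit.

Our proof uses perturbed test functions, which are standard in diffusion approximation and singularly perturbed filtering \citep{psv,kushner}, together with a truncated second moment argument. Hermite expansions of filtering equations are also well established \citep{lototsky}. The new ingredient is a weighted sum of squared Hermite moments, centered at the Kalman filter of the Brownian model, that dissipates at a uniform rate. It shows that local departures from Brownian behavior accumulate through their squares, over arbitrarily long horizons. No local limit theorem or smoothness of the velocity law is needed.

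\section{Model and testing problem}\label{sec:model}

Let $(S_u)_{u\ge0}$ be a stationary Markov jump process on a Polish space, with bounded jump rates, generator $G$ and invariant law $\pi$. Let $v$ be a bounded measurable $\Rbb^d$-valued function with $\pi v=0$, and put $V_u=v(S_u)$. A nonzero mean velocity can be removed by subtracting a linear function from the data. Write
\[
\mathsf C(u)=\Ebb[V_0V_u^\top],\qquad
D=\int_0^\infty\{\mathsf C(u)+\mathsf C(u)^\top\}\,du,\qquad
J=\frac12\int_0^\infty u\{\mathsf C(u)-\mathsf C(u)^\top\}\,du .
\]
Throughout, $d$, $G$ and $v$ are fixed, and the following conditions hold.
\begin{itemize}
\item[(A1)] There are $C,c>0$ such that $\|e^{uG}\psi-\pi\psi\|_\infty\le Ce^{-cu}\|\psi\|_\infty$ for all bounded measurable $\psi$ and all $u\ge0$.
\item[(A2)] The effective diffusivity $D$ is positive definite.
\end{itemize}
Every irreducible finite chain satisfies (A1). So does the process that redraws its state from $\pi$ at unit rate.

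We observe
\begin{equation}\label{eq:model}
Y_i=f(i/n)+\sigma\zeta_i,\quad i=1,\dots,n,\qquad f(t)=\int_0^tV_{\lambda u}\,du,
\end{equation}
where the $\zeta_i$ are independent $\mathcal N_d(0,I_d)$ vectors, independent of $S$. The signal $f$ is continuous and piecewise linear, with a number of changes of order $\lambda$. Denote the law of $(Y_i)$ by $\Pbb_n$. Let $\Qbb_n$ be the law obtained when $f(t)=\lambda^{-1/2}D^{1/2}B_t$, for a standard Brownian motion $B$. Let $\mathcal Q_n$ be the family of all laws obtained when $f(t)=a_0+a_1t+\Gamma B_t$, with arbitrary vectors $a_0,a_1$, matrix $\Gamma$ and positive noise variance. In asymptotic statements, $\sigma>0$ is fixed and $\lambda=\lambda_n\to\infty$.

The long-run cumulants of the displacement are the symmetric tensors
\[
\kappa_j(l_1,\dots,l_j)=\int_{\Rbb^{j-1}}\cum\bigl(V_0^{l_1},V_{u_2}^{l_2},\dots,V_{u_j}^{l_j}\bigr)\,du_2\cdots du_j ,
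\]
where $V$ is extended to a stationary process on $\Rbb$. Thus $\kappa_2=D$. We call $\kappa_3$ the skewness, $\kappa_4$ the kurtosis and $J$ the chirality. The chirality vanishes if $d=1$ or $S$ is reversible. Every model has one of three types $p$:
\[
\begin{array}{c|l|c}
p&\text{condition}&\alpha=(p+1)/(3p+1)\\ \hline
1&\kappa_3\ne0&1/2\\
2&\kappa_3=0,\ \text{and }\kappa_4\ne0\text{ or }J\ne0&3/7\\
3&\kappa_3=0,\ \kappa_4=0,\ J=0&2/5
\end{array}
\]
Finally, define
\begin{equation}\label{eq:eta}
s=\sigma\lambda^{3/2}n^{-1/2},\qquad
\eta_n=\frac{\lambda}{s^{p+1}}=\Bigl(\frac n{\sigma^2}\Bigr)^{(p+1)/2}\lambda^{-(3p+1)/2}.
\end{equation}
When $s$ is large, it is roughly the number of runs needed for the displacement to rise above the noise. Note that $\eta_n\to0$ exactly when $\lambda_n/n^\alpha\to\infty$, and $\eta_n\to\infty$ exactly when $\lambda_n/n^\alpha\to0$.

\section{Main results}\label{sec:results}

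Let $R=\int_0^\infty(e^{uG}-\pi)\,du$, $\chi=Rv$ and $\mathsf B=\int_0^\infty u\,\mathsf C(u)\,du$. For $z\in\Rbb^d$, let
\[
\Lambda_j(z)=\frac1{j!}\sum_{l_1,\dots,l_j}\kappa_j(l_1,\dots,l_j)z_{l_1}\cdots z_{l_j}.
\]
The first lemma is the usual perturbation expansion of a principal eigenfunction, with a normalization chosen for later use.

\begin{lemma}[Expansion of the tilted generator]\label{lem:corrector}
There is a polynomial $\varphi(z)=1+\varphi_1(z)+\dots+\varphi_4(z)$, whose coefficients are bounded functions of the state, with the following properties. Each $\varphi_j$ is homogeneous of degree $j$, $\varphi_1(z)=z\cdot\chi$, $\pi\varphi_2(z)=-\frac12z^\top\mathsf Bz$, and
\begin{equation}\label{eq:corrector}
(G+z\cdot v)\varphi(z)=\{\Lambda_2(z)+\Lambda_3(z)+\Lambda_4(z)\}\varphi(z)+\text{terms of degree at least }5 .
\end{equation}
\end{lemma}

\begin{theorem}[Detection threshold]\label{thm:main}
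Assume (A1) and (A2).
\begin{enumerate}
\item[(i)] There is a constant $C$, depending only on $G$ and $v$, such that for all $n\ge1$ and $\lambda,\sigma>0$,
\[
\TV(\Pbb_n,\Qbb_n)^2\le C\Bigl(\eta_n+\frac{1+\sigma^{-2}}{\lambda}\Bigr).
\]
In particular, $\TV(\Pbb_n,\Qbb_n)\to0$ if $\lambda_n/n^\alpha\to\infty$.
\item[(ii)] If $\lambda_n\to\infty$ and $\lambda_n/n^\alpha\to0$, there are rejection regions $\mathcal R_n$, depending on $G$, $v$, $\sigma$ and $\lambda_n$, such that
\[
\Pbb_n(\mathcal R_n)\to1,\qquad \sup_{\Qbb\in\mathcal Q_n}\Qbb(\mathcal R_n)\to0 .
\]
\end{enumerate}
\end{theorem}

To describe the critical window, rotate the coordinates so that $D=K^2$ with $K=\operatorname{diag}(K_1,\dots,K_d)$ and $K_l>0$. For $p\in\{1,2\}$ and $j=p+2$, put
\begin{equation}\label{eq:info}
\mathcal I=\frac1{2^{j-1}j!}\sum_{l_1,\dots,l_j}\frac{\kappa_j(l_1,\dots,l_j)^2}{(K_{l_1}+\dots+K_{l_j})K_{l_1}\cdots K_{l_j}}
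+\one\{p=2\}\sum_{l,m}\frac{J_{lm}^2}{K_l+K_m}.
\end{equation}

\begin{theorem}[The critical window]\label{thm:window}
Assume (A1) and (A2), let $p\in\{1,2\}$, and suppose that $\eta_n\to\eta\in(0,\infty)$. Under $\Qbb_n$, the log-likelihood ratio $\log(d\Pbb_n/d\Qbb_n)$ converges in law to $\mathcal N(-\eta\mathcal I/2,\eta\mathcal I)$. Consequently,
\[
\TV(\Pbb_n,\Qbb_n)\longrightarrow2\Phi\bigl(\tfrac12\sqrt{\eta\mathcal I}\bigr)-1,
\]
where $\Phi$ is the standard normal distribution function.
\end{theorem}

We next consider counting the changes. If all velocities were known, the switching rate could be read from the diffusivity. We therefore let the speed scale be unknown. Under $\Pbb_n^{\omega,\rho}$, the velocity at time $t$ is $\omega V_{\rho\lambda_nt}$, where $\omega,\rho>0$ are unknown and $G,v,\sigma,\lambda_n$ are known. Let $k_n$ be the number of velocity changes in $[0,1]$.

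\begin{corollary}[Counting the changes]\label{cor:count}
Assume (A1) and (A2), and let $\lambda_n\to\infty$. There are estimators with $\widetilde k_n/k_n\to1$ in $\Pbb_n^{\omega,\rho}$-probability for all $\omega,\rho>0$ if and only if $\lambda_n=o(n^\alpha)$.
\end{corollary}

For comparison, let $\widehat k_n$ be the number of segments selected by the estimator of \citet{source}. It maximizes twice the Gaussian log-likelihood minus $\{d(k+1)+k\}(\log n)^\gamma$, with $\gamma>1$, over $k$-segment paths with changes on the grid and over variances in a compact subset of $(0,\infty)$. We allow any upper bound on $k$, possibly depending on $n$. We assume that the initial position $0$ and the velocities in the closed convex hull of the range of $v$ are admissible.

\begin{proposition}[Limit of penalized segmentation]\label{prop:seg}
Under \eqref{eq:model}, (A1) and (A2),
\[
\widehat k_n=O_{\Pbb}\bigl(1+\{n/(\lambda_n(\log n)^\gamma)\}^{1/2}\bigr).
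\]
In particular, $\widehat k_n/k_n\to0$ in probability whenever $\lambda_n\ge n^{1/3}$.
\end{proposition}

\begin{remark}[Telegraph process]
Let $V$ flip between $\pm1$ at unit rate. The principal eigenvalue of $G+zv$ is $\sqrt{1+z^2}-1$, so $D=1$, $\kappa_3=0$ and $\kappa_4=-3$. Hence $\alpha=3/7$ and $\mathcal I=3/256$.
\end{remark}

\begin{remark}[Run-and-tumble and stop-and-go motion]
Suppose that the velocity is redrawn from $\pi$ at unit rate, and write $m_j=\pi(z\cdot v)^j$. Then $J=0$, and the recursion in Appendix~\ref{app:corrector} gives
\[
\Lambda_2=m_2,\qquad\Lambda_3=m_3,\qquad\Lambda_4=m_4-2m_2^2 .
\]
For the uniform law on the unit sphere, $\Lambda_4=(d-4)|z|^4/\{d^2(d+2)\}$. Thus $\alpha=3/7$ for $d\ne4$ and $\alpha=2/5$ for $d=4$. The special role of dimension four in the large deviations of this walk is known in physics; see \citet{proesmans}. The third type also occurs in the plane. If each run is a pause with probability $1-q$, and otherwise has unit speed and a uniform direction, then $\Lambda_4=q(3-4q)|z|^4/8$. The threshold drops from $n^{3/7}$ to $n^{2/5}$ at $q=3/4$.
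\end{remark}

\begin{remark}[Scope]
For $p=3$ we identify the threshold but do not compute the limit inside the critical window. The tests in Theorem~\ref{thm:main}(ii) are valid over all of $\mathcal Q_n$, but we do not claim that they adapt to an unknown alternative.
\end{remark}

\paragraph{Proof strategy.}
We first pass to a white-noise model and take $s$ runs as the unit of time. The horizon becomes $H=\lambda/s$, and the small parameter of the diffusion approximation is $\eps=s^{-1/2}$. We then run the Kalman filter of the Brownian model on the data. Under $\Qbb_n$, every nonconstant Hermite polynomial of the filtering error has conditional mean zero. Under $\Pbb_n$, these conditional means, multiplied by the likelihood ratio, satisfy an infinite linear system.

Lemma~\ref{lem:corrector} removes the fast variable from this system. What remains is the system for the Brownian model with a forcing term of size $\eps^p$. Skewness contributes at order $\eps$, kurtosis and chirality contribute at order $\eps^2$, and everything else is $O(\eps^3)$ after a short initial layer. The dissipation inequality then bounds the variance of the stopped likelihood ratio by a multiple of $H\eps^{2p}+\eps^4$, and $H\eps^{2p}=\eta_n$. A second application of the same inequality identifies the leading term and gives Theorem~\ref{thm:window}.

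The matching tests are self-normalized polynomials of degree at most four in weighted displacements over blocks of observations.

\section*{Organization of the appendices}

Appendices~\ref{app:notation} and~\ref{app:tools} contain the white-noise reduction and the filtering equation. Appendices~\ref{app:corrector}--\ref{app:count} prove the results of Section~\ref{sec:results} in the order in which they were stated.

\appendix
\setcounter{theorem}{0}\setcounter{equation}{0}
\renewcommand{\thetheorem}{S.\arabic{theorem}}
\renewcommand{\theequation}{S.\arabic{equation}}
\renewcommand{\theHtheorem}{S.\arabic{theorem}}
\renewcommand{\theHequation}{S.\arabic{equation}}

\section{Notation and white-noise reduction}\label{app:notation}

The constants $C,c>0$ may change from line to line. The noise is isotropic, so we may assume that $D=K^2$ is diagonal. We use multi-index notation, and $1_l$ is the $l$th unit vector.

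By (A1), $S$ is $\phi$-mixing at an exponential rate. The inequality of \citet{ibragimov} then shows that square-integrable functions of the path before time $u$ and after time $u+t$ have correlation at most $Ce^{-ct}$. Moreover, for bounded $\psi_1,\dots,\psi_j$,
\begin{equation}\label{eq:cum}
\bigl|\cum\{\psi_1(S_{u_1}),\dots,\psi_j(S_{u_j})\}\bigr|\le C_je^{-c_j(\max u_i-\min u_i)}\prod_i\|\psi_i\|_\infty .
\end{equation}
Indeed, all moments factorize across the largest gap between the times, up to an exponentially small error, and a joint cumulant of two independent groups is zero.

Consider the observation
\[
dY_t=f(t)\,dt+\sigma n^{-1/2}dW_t,\qquad 0\le t\le1 .
\]
We compare it with \eqref{eq:model} as in \citet{brownlow}. Let $f_n=f(i/n)$ on $((i-1)/n,i/n]$. If $f$ is replaced by $f_n$, the observation consists of the data \eqref{eq:model} and independent Brownian bridges. Given $f$, this replacement changes the law by at most $\sqrt n\|f-f_n\|_{L^2}/(2\sigma)$ in total variation. For both signals, $\Ebb|f(t)-f(t')|^2\le C|t-t'|/\lambda$. The replacement therefore changes each of the two laws by at most
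\begin{equation}\label{eq:disc}
C(\sigma^2\lambda)^{-1/2}.
\end{equation}

Now set
\[
\eps=s^{-1/2},\qquad H=\lambda/s,\qquad\delta=\eps^p,\qquad\text{so that}\quad H\delta^2=\eta_n .
\]
With $r=Ht$ and $x_r=\lambda\eps f(r/H)$, the white-noise observation is equivalent to
\[
dy_r=x_r\,dr+dW_r,\qquad0\le r\le H,
\]
for a new standard Brownian motion $W$. Under the switching model, denoted $\Pbb$, we have $dx_r=\eps^{-1}v(S_{sr})\,dr$, and $S_{sr}$ has generator $\eps^{-2}G$. Under the Brownian model, denoted $\Qbb$, $x$ is a Brownian motion with covariance $D$. In both models $x_0=0$. Let $(\mathcal Y_r)$ be the filtration of $y$.

\section{Filtering tools}\label{app:tools}

The Kalman--Bucy filter for $\Qbb$ is given by
\[
P_r=K\tanh(Kr),\qquad dm_r=P_r\,dI_r,\qquad dI_r=dy_r-m_r\,dr,\qquad m_0=0 .
\]
Here $P'=D-P^2$. The process $I$ generates $(\mathcal Y_r)$ and is a standard Brownian motion under $\Qbb$. Define $m$ and $I$ by the same formulas under $\Pbb$, and put $e=x-m$. Under $\Pbb$,
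\begin{equation}\label{eq:error}
dI=e\,dr+dW,\qquad de=\{\eps^{-1}v(S_{sr})-Pe\}\,dr-P\,dW .
\end{equation}

Both laws of $y$ are equivalent to Wiener measure, because the signal is independent of $W$ and has square-integrable paths. The density $L_r=d\Pbb/d\Qbb|_{\mathcal Y_r}$ is positive and continuous. For a process $Z$, write $\langle Z\rangle_r^{\Pbb}=L_r\Ebb_\Pbb[Z_r\mid\mathcal Y_r]$. We use the following form of the equation of \citet{fkk}, obtained by multiplying their normalized filter by $L$; see \citet[Chapters 7 and 8]{liptser}.

\begin{theorem}[Filtering equation]\label{thm:filter}
Suppose that $dZ=Z^{(1)}dr+Z^{(2)}\cdot dW+dN$ under $\Pbb$, where $N$ is a square-integrable martingale orthogonal to $W$. Suppose that $e,Z,Z^{(1)},Z^{(2)}$ have moments of all orders bounded on $[0,H]$. Then
\[
d\langle Z\rangle^\Pbb=\langle Z^{(1)}\rangle^\Pbb\,dr+\langle Ze+Z^{(2)}\rangle^\Pbb\cdot dI .
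\]
In particular, $dL=L\widehat e\cdot dI$, where $\widehat e_r=\Ebb_\Pbb[e_r\mid\mathcal Y_r]$.
\end{theorem}

Define the Hermite polynomials of the error by
\[
\mathcal E_r(\theta)=\exp\bigl(\theta\cdot e_r-\tfrac12\theta^\top P_r\theta\bigr)=\sum_a\He_{a,r}\frac{\theta^a}{a!}.
\]
For a bounded function $\psi$ of the state, define the formal power series
\[
F_r[\psi]=\sum_aF_r^a[\psi]\frac{\theta^a}{a!},\qquad F^a_r[\psi]=L_r\,\Ebb_\Pbb\bigl[\He_{a,r}\,\psi(S_{sr})\mid\mathcal Y_r\bigr].
\]
If $\psi$ is a polynomial in $\theta$ with bounded coefficients, $F[\psi]$ is defined by linearity. Equations between series are read coefficient by coefficient. From now on, $\nabla$ is the gradient in $\theta$, and $\mathcal N_r=(P_r\theta)\cdot\nabla$.

Since $\nabla\mathcal E=(e-P\theta)\mathcal E$, It\^o's formula and \eqref{eq:error} give
\[
d\mathcal E=\bigl\{(\eps^{-1}\theta\cdot v-\tfrac12\theta^\top D\theta)\mathcal E-\mathcal N\mathcal E\bigr\}dr-\mathcal E\,(P\theta)\cdot dW .
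\]
Under $\Pbb$ the process $x$ is bounded on $[0,H]$, so the moment conditions of Theorem~\ref{thm:filter} hold. Hence, for $\psi$ not depending on $\theta$,
\begin{equation}\label{eq:hier}
dF[\psi]=\Bigl\{F\bigl[(\eps^{-2}G+\eps^{-1}\theta\cdot v-\tfrac12\theta^\top D\theta)\psi\bigr]-\mathcal NF[\psi]\Bigr\}dr+\nabla F[\psi]\cdot dI,\qquad F_0[\psi]=\pi\psi .
\end{equation}

\section{Proof of Lemma~\ref{lem:corrector}: Expansion of the tilted generator}\label{app:corrector}

For bounded $\psi$ with $\pi\psi=0$, we have $G(R\psi)=-\psi$. Put $\varphi_0=1$ and $\varphi_1=z\cdot\chi$. For $j=2,3,4$, solve
\[
G\varphi_j=-(z\cdot v)\varphi_{j-1}+\sum_{i=2}^j\widetilde\Lambda_i\varphi_{j-i},
\]
choosing the scalar polynomial $\widetilde\Lambda_j$ so that the right side has $\pi$-mean zero. The mean $\pi\varphi_j$ is free. We choose $\pi\varphi_2$ as in the statement and $\pi\varphi_3=\pi\varphi_4=0$. This proves \eqref{eq:corrector} with $\widetilde\Lambda_j$ in place of $\Lambda_j$.

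Let $X_u=\int_0^uV_{u'}\,du'$. By Dynkin's formula, modulo terms of degree at least five,
\[
\log\Ebb\bigl[e^{z\cdot X_u}\varphi(z)(S_u)\bigr]=u\sum_{j=2}^4\widetilde\Lambda_j(z)+\log\pi\varphi(z).
\]
The Taylor coefficients of the ratio $\Ebb[e^{z\cdot X_u}\varphi(z)(S_u)]/\Ebb e^{z\cdot X_u}$ are linear combinations of joint cumulants of a bounded function of $S_u$ with coordinates of $X_u$. By \eqref{eq:cum}, they are bounded in $u$. Therefore $\widetilde\Lambda_j$ is the limit, as $u\to\infty$, of the degree-$j$ part of $u^{-1}\log\Ebb e^{z\cdot X_u}$. By \eqref{eq:cum} and dominated convergence, this limit is $\Lambda_j$.\hfill$\square$

\section{Proof of Theorem~\ref{thm:main}(i): The total variation bound}\label{app:upper}

We may assume that $\eta_n+1/\lambda$ is small, since otherwise the bound is trivial. Then $s^{p+1}=\lambda/\eta_n$ is large and $\eps$ is small. Fix $M\ge2$, and put
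\[
A=\lceil\log^2(1/\eps)\rceil,\qquad\tau=H\wedge\inf\{r:L_r\notin(1/M,M)\}.
\]
Constants may depend on $G$, $v$ and $M$, but not on $\eps$, $r$ or $H$.

\paragraph{Step 1. Moments of the Kalman error.}
We show that
\begin{equation}\label{eq:hermite}
\Ebb_\Pbb\He_{a,r}^2\le C\,a!\prod_l(P_{r,l}+K_l/4)^{a_l},\qquad|a|\le2A .
\end{equation}
Let $g$ be a continuously differentiable $\Rbb^d$-valued function on $[0,t]$ with $\sup|g|$ sufficiently small. Then $\phi_u=\varphi(g_u)$ takes values in $[1/2,2]$, and
\[
\phi_u(S_u)\exp\Bigl\{-\int_0^u\frac{\partial_{u'}\phi_{u'}+G\phi_{u'}}{\phi_{u'}}(S_{u'})\,du'\Bigr\}
\]
is a martingale. Lemma~\ref{lem:corrector} gives $G\phi_u/\phi_u=-g_u\cdot v+\frac12g_u^\top Dg_u+O(|g_u|^3)$. Hence
\begin{equation}\label{eq:mgf}
\Ebb\exp\int_0^tg_u\cdot V_u\,du\le4\exp\int_0^t\bigl\{\tfrac12g_u^\top Dg_u+C|g_u|^3+C|g'_u|\bigr\}du .
\end{equation}

By \eqref{eq:error},
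\[
e_r=\int_0^rO_{r,r'}(dx_{r'}-P_{r'}\,dW_{r'}),\qquad O_{r,r'}=\cosh(Kr')\cosh(Kr)^{-1}.
\]
The entries of this diagonal matrix are monotone in $r'$ and at most $2e^{-c(r-r')}$. The Riccati equation gives $\int_0^rO_{r,r'}^2(D+P_{r'}^2)\,dr'=P_r$. Apply \eqref{eq:mgf} with $g_u=\eps O_{r,u/s}\theta$, and use the independence of $S$ and $W$. For real $\theta$ with $|\theta|\le c/\eps$ and $c$ small, we get
\[
\Ebb_\Pbb e^{\theta\cdot e_r}\le C\exp\bigl(\tfrac12\theta^\top P_r\theta+C\eps|\theta|^3\bigr)\le C\exp\bigl\{\tfrac12\theta^\top(P_r+K/16)\theta\bigr\}.
\]
Applying this to $2\operatorname{Re}\theta$ gives, for complex $\theta$ with $|\theta|\le c/(2\eps)$,
\[
\Ebb_\Pbb|\mathcal E_r(\theta)|^2\le C\exp\sum_l(P_{r,l}+K_l/8)|\theta_l|^2 .
\]
Use Cauchy's formula on the torus $|\theta_l|^2=a_l/(P_{r,l}+K_l/8)$, which lies in this range, and then Minkowski's inequality. This yields
\[
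\Ebb_\Pbb\He_{a,r}^2\le C\prod_l(a_l!)^2a_l^{-a_l}\exp(a_l)(P_{r,l}+K_l/8)^{a_l}\le C\,a!\prod_l\sqrt{a_l+1}\,(P_{r,l}+K_l/8)^{a_l}.
\]
Since $0\le P_{r,l}\le K_l$, \eqref{eq:hermite} follows.

\paragraph{Step 2. Weighted norms.}
Put $w_{r,l}=(P_{r,l}+K_l/2)^{-1}$. These weights are bounded above and away from zero, and they decrease in $r$. For a random series $U=\sum_aU^a\theta^a/a!$, define
\[
\|U\|_r^2=\sum_{|a|\le A}\frac{w_r^a}{a!}(U^a)^2,\qquad\tn U_r^2=\Ebb_\Qbb\bigl[\one\{r<\tau\}\|U\|_r^2\bigr],\qquad U^\circ=U-U^0 .
\]
For a vector of series, we add the squared norms of the components.

Jensen's inequality and a change of measure give
\[
\Ebb_\Qbb\bigl[\one\{r<\tau\}F_r^a[\psi]^2\bigr]\le\|\psi\|_\infty^2\,\Ebb_\Pbb\bigl[\one\{r<\tau\}L_r\He_{a,r}^2\bigr]\le M\|\psi\|_\infty^2\,\Ebb_\Pbb\He_{a,r}^2 .
\]
Because $w_{r,l}(P_{r,l}+K_l/4)\le5/6$, \eqref{eq:hermite} implies
\begin{equation}\label{eq:apriori}
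\frac{w_r^a}{a!}\,\Ebb_\Qbb\bigl[\one\{r<\tau\}F_r^a[\psi]^2\bigr]\le C\|\psi\|_\infty^2(5/6)^{|a|},\qquad|a|\le2A .
\end{equation}

Write $U_r=\mathcal O(t_r)$ if, for each operator $\mathcal D=\theta^{a'}\partial^{a''}$, we have $\tn{\mathcal DU_r}_r\le C_{\mathcal D}t_r$ for all $r$ and all sufficiently small $\eps$. Only finitely many such operators will be needed. The $a$th coefficient of $\mathcal DU$ is $U^{a-a'+a''}a!/(a-a')!$ if $a\ge a'$, and zero otherwise. The geometric decay in \eqref{eq:apriori} absorbs the resulting polynomial factors, so
\begin{equation}\label{eq:O1}
F_r[\psi]=\mathcal O(\|\psi\|_\infty).
\end{equation}

\paragraph{Step 3. Averaging over the state.}
We claim that, uniformly over $\psi$ with $\pi\psi=0$ and $\|\psi\|_\infty\le1$,
\begin{align}
F_r[\psi]&=\mathcal O(\eps),\label{eq:fast1}\\
F_r[\psi]&=\eps\,\pi\{(\theta\cdot v)R\psi\}\,F_r[1]+\mathcal O(\eps^2+\eps e^{-cr/\eps^2}).\label{eq:fast2}
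\end{align}
Let $\psi_t=e^{tG/\eps^2}\psi$. Then $\pi\psi_t=0$ and $\|\psi_t\|_\infty\le Ce^{-ct/\eps^2}$. The filtering equation for the time-dependent test function $\psi_{r-r'}$ gives
\begin{equation}\label{eq:mild}
\begin{split}
F_r[\psi]={}&\eps^{-1}\int_0^rF_{r'}[(\theta\cdot v)\psi_{r-r'}]\,dr'-\int_0^r(\tfrac12\theta^\top D\theta+\mathcal N_{r'})F_{r'}[\psi_{r-r'}]\,dr'\\
&+\int_0^r\nabla F_{r'}[\psi_{r-r'}]\cdot dI_{r'} .
\end{split}
\end{equation}
On $\{r<\tau\}$ we may insert $\one\{r'<\tau\}$ into each integrand. Also $\|\cdot\|_r\le\|\cdot\|_{r'}$ for $r'\le r$. By \eqref{eq:O1}, Minkowski's inequality and the It\^o isometry, the three terms are $\mathcal O(\eps)$, $\mathcal O(\eps^2)$ and $\mathcal O(\eps)$. This proves \eqref{eq:fast1}.

Now insert \eqref{eq:fast1} into \eqref{eq:mild}. The stochastic integral becomes $\mathcal O(\eps^2)$. In the first integral, the centered part of $(\theta\cdot v)\psi_{r-r'}$ contributes $\mathcal O(\eps^{-1}\cdot\eps\cdot\eps^2)$. Thus
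\[
F_r[\psi]=\eps^{-1}\int_0^r\pi\{(\theta\cdot v)\psi_{r-r'}\}\,F_{r'}[1]\,dr'+\mathcal O(\eps^2).
\]
Since $\pi v=0$, \eqref{eq:fast1} shows that the drift of $F[1]$ in \eqref{eq:hier} is $\mathcal O(1)$. Hence $F_r[1]-F_{r'}[1]=\mathcal O\{(r-r')+(r-r')^{1/2}\}$, measured in the norm at time $r$. Replacing $F_{r'}[1]$ by $F_r[1]$ therefore costs $\mathcal O(\eps^2)$. Finally, $\int_0^r\psi_t\,dt=\eps^2(R\psi-R\psi_r)$, which gives \eqref{eq:fast2}.

\paragraph{Step 4. Removing the fast variable.}
Define
\[
U=F[\varphi(\eps\theta)],\qquad\Psi=F[\nabla\{\varphi(\eps\theta)\}],\qquad\gamma_r=\eps^3+\eps^2e^{-cr/\eps^2}.
\]
Then $U^0=L$. By \eqref{eq:O1} and \eqref{eq:fast1}, $U=F[1]+\mathcal O(\eps^2)=\mathcal O(1)$. Apply \eqref{eq:hier} to each coefficient of $\varphi(\eps\theta)$, and use Lemma~\ref{lem:corrector} and the product rule. Since $\Lambda_2(\theta)=\frac12\theta^\top D\theta$, we obtain
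\[
dU=\bigl\{-\mathcal NU+(\eps\Lambda_3(\theta)+\eps^2\Lambda_4(\theta))U+(P\theta)\cdot\Psi+\mathcal O(\eps^3)\bigr\}dr+(\nabla U-\Psi)\cdot dI .
\]

To evaluate $\Psi$, note that $\pi(v_lR\chi_m)=\mathsf B_{lm}$. Equations \eqref{eq:fast1} and \eqref{eq:fast2} give
\begin{align*}
\Psi&=\eps F[\chi]+\eps^2F[\nabla\varphi_2(\theta)]+\mathcal O(\eps^3)\\
&=\eps^2\bigl\{\mathsf B^\top\theta-\tfrac12(\mathsf B+\mathsf B^\top)\theta\bigr\}F[1]+\mathcal O(\gamma_r)
=-\eps^2J\theta\,U+\mathcal O(\gamma_r).
\end{align*}
This is where the normalization of $\varphi_2$ is used. It cancels the symmetric part of $\mathsf B$ and leaves only the chirality. In summary,
\begin{equation}\label{eq:reduced}
dU=(-\mathcal NU+b)\,dr+(\nabla U+h)\cdot dI,
\end{equation}
where
\begin{equation}\label{eq:forcing}
b=\bigl\{\eps\Lambda_3(\theta)+\eps^2\Lambda_4(\theta)+\eps^2\theta^\top JP\theta\bigr\}U+\mathcal O(\gamma_r),\qquad h=\eps^2J\theta\,U+\mathcal O(\gamma_r).
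\end{equation}
For each of the three types, $b$ and $h$ are $\mathcal O(\delta+\eps^2e^{-cr/\eps^2})$.

\paragraph{Step 5. The dissipation inequality.}
We state this step in a form that can be reused.

\begin{lemma}\label{lem:energy}
Let $U$ be a series with deterministic initial value whose coefficients with $1\le|a|\le A$ satisfy \eqref{eq:reduced}, for some adapted $b$ and $h$. Put $\mathsf t_r=\sum_{|a|=A+1}|a|\,w_r^a(U_r^a)^2/a!$. Then
\[
\int_0^H\tn{U_r^\circ}_r^2\,dr\le C\|U_0^\circ\|_0^2+C\int_0^H\Bigl\{\tn{b_r}_r^2+\tn{h_r}_r^2+\Ebb_\Qbb[\one\{r<\tau\}\mathsf t_r]\Bigr\}dr .
\]
\end{lemma}

\begin{proof}
Write $u_a=w^a(U^a)^2/a!$ and $\mathsf n=\sum_{1\le|a|\le A}|a|u_a\ge\|U^\circ\|^2$. We have
\[
(\mathcal NU)^a=\sum_la_lP_lU^a,\qquad(\partial_lU)^a=U^{a+1_l}.
\]
Shifting the index gives
\[
\|(\nabla U)^\circ\|^2\le\sum_{1\le|a|\le A+1}\sum_l\frac{a_l}{w_l}u_a\le C(\mathsf n+\mathsf t).
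\]
By It\^o's formula and the Cauchy--Schwarz inequality, the drift of $\|U_r^\circ\|_r^2$ under $\Qbb$ is at most
\[
\sum_{1\le|a|\le A}\sum_la_l\Bigl(\frac{w_l'}{w_l}-2P_l+\frac1{w_l}\Bigr)u_a+C\mathsf t+2\mathsf n^{1/2}\|b\|+C(\mathsf n+\mathsf t)^{1/2}\|h\|+\|h\|^2 .
\]
The weights were chosen so that
\[
\frac{w_l'}{w_l}-2P_l+\frac1{w_l}=-\frac{K_l^2-P_l^2}{P_l+K_l/2}-P_l+\frac{K_l}2=-\frac{3K_l^2}{4(P_l+K_l/2)}\le-\frac{K_l}2 .
\]
By Young's inequality, the drift is therefore at most $-c\,\mathsf n+C(\|b\|^2+\|h\|^2+\mathsf t)$. Integrate up to $\tau$, localize the martingale part, take expectations, and discard the nonnegative terminal value.
\end{proof}

\paragraph{Step 6. Conclusion.}
For the series $U$ of Step 4, $U_0=\pi\varphi(\eps\theta)$ has no linear term, so $\|U_0^\circ\|_0^2\le C\eps^4$. By \eqref{eq:apriori},
\[
\Ebb_\Qbb[\one\{r<\tau\}\mathsf t_r]\le CA^C(5/6)^A\le C\eps^6 .
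\]
Lemma~\ref{lem:energy} and \eqref{eq:forcing} now give
\begin{equation}\label{eq:energybound}
\int_0^H\tn{U_r^\circ}_r^2\,dr\le C(\eta_n+\eps^4).
\end{equation}
Comparing the constant term of \eqref{eq:reduced} with $dL=L\widehat e\cdot dI$ shows that
\begin{equation}\label{eq:Le}
L\widehat e=\nabla U(0)+h^0,\qquad h^0=\mathcal O(\gamma_r).
\end{equation}
Hence
\begin{equation}\label{eq:second}
\Ebb_\Qbb(L_\tau-1)^2=\Ebb_\Qbb\int_0^\tau|L\widehat e|^2dr\le C(\eta_n+\eps^4).
\end{equation}

Take $M=2$. For $\mathcal A\in\mathcal Y_H$, the event $\mathcal A\cap\{\tau=H\}$ belongs to $\mathcal Y_\tau$. Therefore
\[
\Qbb(\mathcal A)-\Pbb(\mathcal A)\le\Ebb_\Qbb|L_\tau-1|+\Qbb(\tau<H)\le\Ebb_\Qbb|L_\tau-1|+4\Ebb_\Qbb(L_\tau-1)^2 .
\]
Since $s\ge1$ and $p\le3$, we have $\eps^4=s^{-2}\le(\eta_n/\lambda)^{1/2}\le\eta_n+1/\lambda$. Thus $\TV(\Pbb,\Qbb)^2\le C(\eta_n+1/\lambda)$. Adding the discretization error \eqref{eq:disc} completes the proof.\hfill$\square$

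\section{Proof of Theorem~\ref{thm:main}(ii): The tests}\label{app:tests}

Here $\lambda\to\infty$, $\eta_n\to\infty$ and $\Delta:=\lambda/n\to0$.

\paragraph{Step 1. Block displacements.}
Divide the data into $N=\lfloor n/m\rfloor$ blocks of $m$ observations, with $m$ even, and put $T=m\Delta$. We write $T\sim t_n$ when $m$ is chosen so that $T/t_n\to1$. In every case below, $m\to\infty$ and $N\sim\lambda/T\to\infty$.

For $g\in C_c^\infty((0,1);\Rbb^d)$, let $\bar g_i$ be its average on $((i-1)/m,i/m]$, and let $\bar g$ be the corresponding step function. For block $k=0,\dots,N-1$, set
\[
Z_k(g)=\frac{\lambda}{\sqrt T}\sum_{i=2}^m\bar g_i\cdot(Y_{km+i}-Y_{km+i-1}).
\]
Under $\Pbb_n$ and for large $m$,
\begin{equation}\label{eq:block}
Z_k(g)=T^{-1/2}\int_0^T\bar g(u/T)\cdot V_{kT+u}\,du+\text{a centered Gaussian error}.
\end{equation}
The errors are independent of $S$ and across blocks. Their variance is $(s/T)^2\{\|g'\|_2^2+o(1)\}$.

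In this appendix, all weight functions have integral zero. Then $Z_k(g)$ is unaffected by adding an affine function to the data. Under every law in $\mathcal Q_n$, the blocks give i.i.d.\ centered Gaussian vectors, with
\begin{equation}\label{eq:nullcov}
\operatorname{Cov}\{Z_k(g),Z_k(g^*)\}=\frac{c_1}m\sum_i\bar g_i^\top\Gamma\Gamma^\top\bar g^*_i+c_2m\sum_i(\bar g_{i+1}-\bar g_i)\cdot(\bar g^*_{i+1}-\bar g^*_i)
\end{equation}
for scalars $c_1,c_2>0$ that do not depend on $g$ or $g^*$.

\paragraph{Step 2. Self-normalization.}
Let $\mathbf Z_k$ collect at most three such variables, and suppose that $T\ge1/2$. Let $\Pi$ be a homogeneous polynomial of degree $j$, with bounded coefficients, such that $\Ebb_\Qbb\Pi(\mathbf Z_k)=0$ for all $\Qbb\in\mathcal Q_n$. Define
\[
\widehat\Pi_n=\frac{N^{-1/2}\sum_k\Pi(\mathbf Z_k)}{(N^{-1}\sum_k|\mathbf Z_k|^2)^{j/2}},\qquad
t_n^*=\frac{N^{1/2}\,|\Ebb_{\Pbb_n}\Pi(\mathbf Z_0)|}{(1+s/T)^j}.
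\]
Under a null law, we may rescale $\mathbf Z_k$ so that its covariance has trace one. Chebyshev's inequality then shows that $\widehat\Pi_n$ is bounded in probability, uniformly over $\mathcal Q_n$.

Under $\Pbb_n$, \eqref{eq:cum} shows that all moments of $\mathbf Z_k/(1+s/T)$ are bounded. Correlations between functions of different blocks decay geometrically, so
\begin{equation}\label{eq:blockvar}
\operatorname{Var}\Bigl\{N^{-1}\sum_k\Pi(\mathbf Z_k)\Bigr\}\le CN^{-1}(1+s/T)^{2j}.
\end{equation}
If $t_n^*\to\infty$, the region $\mathcal R_n=\{|\widehat\Pi_n|>\sqrt{t_n^*}\}$ therefore has the required properties. It remains to choose $\Pi$.

\paragraph{Step 3. Types 1 and 2.}
Take $T\sim\max(s,\lambda^{1/5})$. Then $T\to\infty$, $s/T$ is bounded, and $\lambda/T^{p+1}\to\infty$. It suffices to find $\Pi$ with
\begin{equation}\label{eq:mean}
\Ebb_{\Pbb_n}\Pi(\mathbf Z_0)=T^{-p/2}\{\mu+o(1)\},\qquad\mu\ne0,
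\end{equation}
since then $(t_n^*)^2\asymp\lambda/T^{p+1}$. For a scalar function $g_0$, a vector $z$ and $j\ge3$, \eqref{eq:cum} and dominated convergence give
\[
\cum_j\{Z_0(g_0z)\}=T^{1-j/2}\Bigl\{j!\,\Lambda_j(z)\int g_0^j+o(1)\Bigr\}.
\]

\emph{Skewness.} If $\Lambda_3(z)\ne0$, choose $g_0$ with $\int g_0^3\ne0$, and take $\Pi=Z(g_0z)^3$.

\emph{Kurtosis.} If $p=2$ and $\Lambda_4(z)\ne0$, choose $g_0\ne0$ supported in $(0,1/2)$, and let $g_1$ be its translate by $1/2$. Take
\[
\Pi=Z(g_0z)^4-3Z(g_0z)^2Z(g_1z)^2 .
\]
The two variables are i.i.d.\ Gaussian under every null law, so the null mean is zero. Under $\Pbb_n$ they have the same law, and their squares have covariance $O(e^{-cT})$. Thus the mean of $\Pi$ is $\cum_4\{Z_0(g_0z)\}+O(e^{-cT})$.

\emph{Chirality.} If $p=2$ and $J_{ll'}\ne0$, choose $g_0\ne0$ symmetric about $1/2$, and take $\Pi=Z(g_01_l)Z(g_0'1_{l'})$. Since $l\ne l'$ and $g_0'$ is antisymmetric, both terms of \eqref{eq:nullcov} vanish. Replacing the step functions by the smooth functions costs $O(1/m)=o(1/T)$. Hence the mean under $\Pbb_n$ is
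\[
\int_\Rbb\mathsf C_{ll'}(t)\int g_0(x)g_0'(x+t/T)\,dx\,dt+o(1/T)=T^{-1}\bigl\{-2J_{ll'}\|g_0'\|_2^2+o(1)\bigr\}.
\]
Here we used $\mathsf C(-t)=\mathsf C(t)^\top$ and $\int g_0g_0'=0$. Thus \eqref{eq:mean} holds in all three cases.

\paragraph{Step 4. Type 3.}
Take $T\sim1$. On scalar functions $g\in C_c^\infty(0,1)$ of integral zero, consider the quadratic forms
\[
q_1(g)=\|g\|_2^2,\qquad q_2(g)=\|g'\|_2^2,\qquad q_3(g)=\Ebb\Bigl(\int_0^1g(u)V_u^1\,du\Bigr)^2 .
\]
They are linearly independent. Indeed, along rapidly oscillating functions of unit norm, $q_2\to\infty$ and $q_3\to0$. A vanishing linear combination must therefore have zero coefficients on $q_2$ and $q_1$. If $q_3$ vanished identically, then $V^1$ would be constant on $(0,1)$, and by stationarity constant for all time. This contradicts (A1) and (A2).

We may thus choose $g_1,g_2,g_3$ for which the matrix $(q_i(g_{i'}))$ is invertible. The discrete forms in \eqref{eq:nullcov} converge to $q_1$ and $q_2$. So there are bounded coefficients $c_{i,n}$ for which
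\[
\Pi=\sum_{i=1}^3c_{i,n}Z(g_i1_1)^2
\]
cancels both terms of \eqref{eq:nullcov} exactly and satisfies $\sum_ic_{i,n}q_3(g_i)=1$. The contribution of the measurement error also cancels under $\Pbb_n$, so $\Ebb_{\Pbb_n}\Pi\to1$. Finally,
\[
(t_n^*)^2\asymp\lambda/(1+s)^4\asymp\min(\lambda,\eta_n)\to\infty .
\]
This completes the proof.\hfill$\square$

\section{Proof of Theorem~\ref{thm:window}: The critical window}\label{app:window}

We work in the white-noise model, with the notation of Appendix~\ref{app:upper}. Now $\eps\to0$, $H\to\infty$ and $H\delta^2\to\eta$. Fix $M$, and call a process of series \emph{negligible} if the integral over $[0,H]$ of its squared norm $\tn\cdot_r^2$ tends to zero.

\paragraph{Step 1. The leading term.}
Define
\[
(\beta,\vartheta)=\begin{cases}(\Lambda_3(\theta),\,0),&p=1,\\(\Lambda_4(\theta)+\theta^\top JP_r\theta,\ J\theta),&p=2.\end{cases}
\]
By \eqref{eq:forcing}, $b-\delta\beta U$ and $h-\delta\vartheta U$ are negligible. Multiplication by a polynomial of degree at most four with bounded coefficients increases $\|\cdot\|_r^2$ by a factor of at most $CA^4$. Since $\delta^2A^4\to0$, \eqref{eq:energybound} allows us to replace $U$ by its constant term $L$. Thus $b-\delta\beta L$ and $h-\delta\vartheta L$ are negligible.

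Let $\Xi$ be the polynomial of degree at most four, with no constant term, that solves
\begin{equation}\label{eq:Xi}
d\Xi=(-\mathcal N\Xi+\beta)\,dr+(\nabla\Xi+\vartheta)^\circ\cdot dI,\qquad\Xi_0=0 .
\end{equation}
Put $\xi=\nabla\Xi(0)$. The system is triangular: each coefficient is driven only by those of the next higher degree. For $a\ne0$, its damping satisfies $\exp(-\int_{r'}^r\sum_la_lP_l)\le Ce^{-c(r-r')}$. By downward induction on the degree, all moments of $\Xi_r$ under $\Qbb$ are bounded in $r$.

Write $\ell=L\widehat e$. By the product rule, the nonconstant coefficients of $\widetilde U=U-\delta L\Xi$ satisfy \eqref{eq:reduced} with
\[
\widetilde b=b-\delta\beta L-\delta\,\ell\cdot(\nabla\Xi+\vartheta)^\circ,\qquad\widetilde h=h-\delta\vartheta L-\delta\,\Xi\,\ell .
\]
We check that the terms containing $\ell$ are negligible. By Jensen's inequality and the exponential moment bound for $e_r$,
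\[
\Ebb_\Qbb\bigl[\one\{r<\tau\}|\ell_r|^4\bigr]\le M^3\Ebb_\Pbb|e_r|^4\le C .
\]
Let $X$ be any coefficient of $\Xi$ or $\nabla\Xi+\vartheta$. Using $X^2\le\delta^{-1}+\delta X^4$, \eqref{eq:second} and the Cauchy--Schwarz inequality, we obtain
\[
\delta^2\,\Ebb_\Qbb\int_0^\tau|\ell|^2X^2\,dr\le C\delta+CH\delta^3\to0 .
\]
Thus $\widetilde b$ and $\widetilde h$ are negligible. The series $\widetilde U$ and $U$ have the same initial value and the same coefficients of degree $A+1$. Lemma~\ref{lem:energy} shows that $\widetilde U^\circ$ is negligible. Since $L\ge1/M$ before $\tau$, \eqref{eq:Le} gives
\begin{equation}\label{eq:score}
\Ebb_\Qbb\int_0^\tau|\widehat e_r-\delta\xi_r|^2\,dr\to0 .
\end{equation}

\paragraph{Step 2. Removing the stopping time.}
Let $\mathcal M_r=\delta\int_0^r\xi\cdot dI$, and let $[\mathcal M]$ be its quadratic variation. We have
\[
\log L_r=\int_0^r\widehat e\cdot dI-\frac12\int_0^r|\widehat e|^2\,dr' .
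\]
By \eqref{eq:score} and Doob's inequality,
\[
\sup_{r\le\tau}\bigl|\log L_r-\mathcal M_r+\tfrac12[\mathcal M]_r\bigr|\to0
\]
in $\Qbb$-probability. The variables $\sup_{r\le H}|\mathcal M_r|+[\mathcal M]_H$ are tight and do not depend on $M$. On $\{\tau<H\}$ we have $|\log L_\tau|=\log M$. Hence $\limsup_n\Qbb(\tau<H)\to0$ as $M\to\infty$, and
\begin{equation}\label{eq:lan}
\log L_H=\mathcal M_H-\tfrac12[\mathcal M]_H+o_\Qbb(1).
\end{equation}

\paragraph{Step 3. The limiting variance.}
The law of $\Xi$ under $\Qbb$ does not depend on $n$. Write $a\cdot K=\sum_la_lK_l$, and let $\beta_\infty$ be $\beta$ with $P$ replaced by $K$. As $r\to\infty$, the mean and variance of $\Xi_r^a$ converge to $\mu_a$ and $q_a$, where
\[
\mu_a=\frac{\beta_\infty^a}{a\cdot K},\qquad2(a\cdot K)\,q_a=\sum_m\bigl\{q_{a+1_m}+(\mu_{a+1_m}+\vartheta_m^a)^2\bigr\}.
\]
Since $\mu_{1_l}=0$, we have $\Ebb|\xi_r|^2\to\sum_lq_{1_l}$. The recursion is linear in the squared terms, so their contributions can be computed separately.

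The terms arising from degree $j=p+2$ contribute
\[
\sum_{l_1,\dots,l_j}\frac{\kappa_j(l_1,\dots,l_j)^2}{(K_{l_1}+\dots+K_{l_j})^2}\prod_{i=1}^{j-1}\frac1{2(K_{l_1}+\dots+K_{l_i})}.
\]
The sum of $\prod_{i=1}^j(K_{l_1}+\dots+K_{l_i})^{-1}$ over the $j!$ orderings of the indices equals $(K_{l_1}\cdots K_{l_j})^{-1}$. Symmetrizing therefore gives the first term of \eqref{eq:info}.

When $p=2$, there are also the terms
\[
\mu_{1_l+1_m}+\vartheta_m^{1_l}=J_{lm}\frac{K_m-K_l}{K_l+K_m}-J_{lm}=-\frac{2K_lJ_{lm}}{K_l+K_m}.
\]
They contribute $\sum_{l,m}2K_lJ_{lm}^2/(K_l+K_m)^2$, which is the second term of \eqref{eq:info}. Thus $\Ebb|\xi_r|^2\to\mathcal I$.

Restarting \eqref{eq:Xi} from zero at time $r$ produces a process that is independent of $\mathcal Y_r$. By the same downward induction, it differs from $\Xi_{r+t}$ by at most $Ce^{-ct}$ in $L^4$. The covariance of $|\xi_r|^2$ and $|\xi_{r+t}|^2$ therefore decays exponentially in $t$. It follows that
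\[
[\mathcal M]_H=\eta_nH^{-1}\int_0^H|\xi_r|^2\,dr\to\eta\mathcal I
\]
in probability. The central limit theorem for continuous martingales and \eqref{eq:lan} give the stated limit for $\log L_H$.

\paragraph{Step 4. Return to the discrete data.}
Let $\Pbb',\Qbb'$ be the white-noise laws with $f$ replaced by $f_n$. Their likelihood ratio is $d\Pbb_n/d\Qbb_n$. By \eqref{eq:disc}, $\Ebb_\Qbb|d\Pbb'/d\Qbb-L_H|\to0$ and $\Ebb_\Qbb|d\Qbb'/d\Qbb-1|\to0$. Hence $d\Pbb'/d\Qbb'$ under $\Qbb'$ has the same limit law as $L_H$ under $\Qbb$. The formula for the distance follows from $\TV(\Pbb_n,\Qbb_n)=\Ebb_{\Qbb_n}(1-d\Pbb_n/d\Qbb_n)_+$.\hfill$\square$

\section{Proofs of Corollary~\ref{cor:count} and Proposition~\ref{prop:seg}: Counting the changes}\label{app:count}

Let $\nu$ be the mean number of jumps of $V$ per unit time. It is finite because the rates are bounded, and positive by (A1) and (A2). By the ergodic theorem, $k_n/(\rho\lambda_n)\to\nu$ in $\Pbb_n^{\omega,\rho}$-probability. Estimating $k_n$ with vanishing relative error is therefore equivalent to estimating $\rho$ consistently.

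\paragraph{Necessity in Corollary~\ref{cor:count}.}
Suppose that $\eta_n$ is bounded along a subsequence. Under $\Pbb_n^{t,t^2}$, the data divided by $t$ follow \eqref{eq:model} with rate $t^2\lambda_n$ and noise level $\sigma/t$. This changes $\eta_n$ to $t^{-2p}\eta_n$. On the original scale, the Brownian comparison law is still $\Qbb_n$. Theorem~\ref{thm:main}(i) gives
\[
\TV(\Pbb_n^{t,t^2},\Qbb_n)^2\le Ct^{-2p}\eta_n+o(1).
\]
For a large fixed $t$, the laws $\Pbb_n^{t,t^2}$ and $\Pbb_n^{2t,4t^2}$ are eventually within $1/2$ of each other along the subsequence. No estimator of $\rho$ can be consistent under both.

\paragraph{Sufficiency in Corollary~\ref{cor:count}.}
Suppose that $\eta_n\to\infty$. The calculations of Appendix~\ref{app:tests} apply to the process $\omega V_{\rho u}$. Its long-run cumulants are $\omega^j\rho^{1-j}\kappa_j$, and its chirality is $\omega^2\rho^{-2}J$.

Take $T\sim\max(s,\lambda^{1/5})$ and a scalar weight $g\ne0$. Average $Z_k(g1_1)^2$ over the blocks and subtract the known error variance. By \eqref{eq:block} and \eqref{eq:blockvar}, the result converges to $(\omega^2/\rho)D_{11}\|g\|_2^2$. Thus $\omega^2/\rho$ can be estimated consistently.

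For $p\le2$, \eqref{eq:blockvar} and \eqref{eq:mean} show that $T^{p/2}N^{-1}\sum_k\Pi(\mathbf Z_k)$ converges to a known nonzero multiple of $\omega^3/\rho^2$, $\omega^4/\rho^3$ or $\omega^2/\rho^2$. Together with $\omega^2/\rho$, each of these determines $\rho$ continuously.

For $p=3$, use in addition short blocks, with $T\sim\min(\eta_n,\lambda)^{-1/12}\to0$ and $\int g=1$. We still have $m\to\infty$, and \eqref{eq:block} remains valid. After subtraction of the error variance, $Z_k(g1_1)^2/T$ has mean $\omega^2\pi(v_1^2)+o(1)$, because $\mathsf C$ is continuous at zero. Its $L^2$ norm is at most $C(1+s^2/T^3)$, and blocks at distance $k$ have correlation at most $Ce^{-ckT}$. The variance of its average is therefore at most
\[
\frac C{NT}\Bigl(1+\frac{s^4}{T^6}\Bigr)\le C\Bigl(\frac1\lambda+\frac1{\eta_nT^6}\Bigr)\to0 .
\]
So $\omega^2$, and hence $\rho$, can be estimated consistently.\hfill$\square$

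\paragraph{Proof of Proposition~\ref{prop:seg}.}
Regard paths as vectors in $\Rbb^{nd}$. For a fixed set of $k-1$ changepoints, let $\mathcal S$ be the span of $f$ and all continuous piecewise-linear paths with those changepoints. Its dimension is at most $d(k+1)+1$. For $g\in\mathcal S$,
\[
|Y-f|^2-|Y-g|^2\le\sigma^2|\operatorname{proj}_{\mathcal S}\zeta|^2 .
\]
Condition on $f$, and apply a chi-square tail bound and a union bound over $k$ and the at most $n^{k-1}$ changepoint sets. With probability tending to one, the right side is at most $Ck\log n$ for all of them.

Put $m=\lceil\{n/(\lambda(\log n)^\gamma)\}^{1/2}\rceil$. If the upper bound on $k$ is less than $m$, there is nothing to prove. Otherwise, let $g^*$ interpolate $f$ linearly on $m$ nearly equal intervals with endpoints on the grid. This path is admissible, and $\Ebb|g^*-f|^2\le Cn/(\lambda m)$. Hence
\[
|Y-g^*|^2-|Y-f|^2=O_\Pbb\{1+n/(\lambda m)\}.
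\]
Compare the criterion at the maximizer with its value at $g^*$, keeping the fitted variance, which is bounded away from zero. This gives
\[
(d+1)(\log n)^\gamma(\widehat k_n-m)\le C\widehat k_n\log n+O_\Pbb\{1+n/(\lambda m)\}.
\]
Since $\gamma>1$, it follows that $\widehat k_n=O_\Pbb(m)$. If $\lambda\ge n^{1/3}$, then $m=o(\lambda)$, while $k_n/\lambda\to\nu>0$.\hfill$\square$

\end{document}
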